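# On the ergodicity of constrained Metropolis chains: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

On a finite state space, a Metropolis chain with a symmetric irreducible proposal and a slowly increasing penalty can sample a Gibbs distribution, or minimize an energy, under constraints. We give a short, self-contained proof of the two strong ergodicity theorems of Yao (2000) for such chains, under the same conditions on the control sequences. The proof follows a single monotone quantity: the largest multiple of the unnormalized Gibbs weights that lies below the law of the chain.

**Keywords:** Metropolis algorithm; annealing with constraints; strong ergodicity

## 1 Introduction and notations

Consider a finite set $E$, an energy $H:E\to\mathbb R$ and a penalty $J:E\to[0,\infty)$ whose zero set $E_c$ is nonempty. Write $E_0$ for the set of minimizers of $H$ on $E_c$. There are two targets:

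1. Problem **[S]** (simulation): the distribution $\pi_c$ proportional to $1_{E_c}e^{-H}$.
2. Problem **[M]** (minimization): the uniform distribution $\pi_0$ on $E_0$.

Fix a symmetric irreducible Markov kernel $q$ on $E$ and positive nondecreasing sequences $(\beta_k)$, $(\lambda_k)$ with $\lambda_k\uparrow\infty$. We take $\beta_k\equiv1$ for **[S]** and $\beta_k\uparrow\infty$ for **[M]**. With $H_k:=\beta_k(H+\lambda_kJ)$ and $a^+:=\max(a,0)$, the Metropolis kernels are

$$P_k(x,y)=q(x,y)\,e^{-[H_k(y)-H_k(x)]^+}\quad(y\ne x),\qquad P_k(x,x)=1-\sum_{y\neq x}P_k(x,y).\tag{1}$$

Adding a constant to $H$ affects neither the kernels nor the targets, so we normalize $\min_{E_c}H=0$.

Measures are row vectors, $\|\nu\|:=\sum_x|\nu(x)|$, and inequalities between vectors or matrices are entrywise. Put

$$w_k:=e^{-H_k},\qquad Z_k:=\sum_x w_k(x),\qquad \pi_k:=w_k/Z_k .$$

For $x\neq y$, the quantity $w_k(x)P_k(x,y)=q(x,y)\min\{w_k(x),w_k(y)\}$ is symmetric in $x$ and $y$. Hence $w_kP_k=w_k$. Moreover, $w_k$ tends to $1_{E_c}e^{-H}$ for **[S]** and to $1_{E_0}$ for **[M]**. In both cases, therefore, $\pi_k$ tends to the target, which we denote by $\pi_\infty$.

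Let $P^{(m,k)}:=P_{m+1}\cdots P_k$. The property to be proved is *strong ergodicity*:

$$\lim_{k\to\infty}\ \sup_\mu\|\mu P^{(m,k)}-\pi_\infty\|=0\qquad\text{for every }m\ge1,\tag{2}$$

where $\mu$ ranges over the probability measures on $E$.

Yao (2000) established (2) under the conditions restated in Section 5, following the treatment of the constrained Gibbs sampler in (Geman, 1990). That proof has three parts. It shows that $\sum_k\|\pi_{k+1}-\pi_k\|<\infty$. It bounds Dobrushin's ergodicity coefficients through a case analysis of the holding probabilities $P_k(x,x)$. It then invokes the weak and strong ergodicity theorems of (Isaacson and Madsen, 1976). Robini et al. (2002) later obtained other sufficient conditions from geometric eigenvalue bounds. More general annealing processes are treated in (Del Moral and Miclo, 1999; Robini and Reissman, 2013).

This note keeps Yao's statements and simplifies their proof. One recursion takes the place of the summability estimate, the ergodicity coefficients and both general ergodicity theorems. One matrix inequality takes the place of the case analysis. No outside result is used.

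Several ingredients have antecedents. The recursion is a form of Doeblin's classical minorization argument, and the quantity $s_k$ in it is the separation distance of (Aldous and Diaconis, 1987). The eventual decrease of $w_k$ appears in (Geman, 1990) and (Yao, 2000), where it serves to prove summability. Moumeni (2024) uses unnormalized invariant measures that are monotone in the opposite direction to bound merging times. Finally, the growth of the holding probabilities and the device of waiting at one state are familiar from unconstrained annealing (Mitra et al., 1986), and Yao also uses the latter.

## 2 Main steps

We shall check that the following two conditions hold for all large $k$:

**(A1)** $w_{k+1}\le w_k\le 1$ and $Z_k\ge1$;

**(A2)** every entry of $P^{(k,k+p)}$ is at least $\alpha_k$, where $p\geq1$ is a fixed integer and $(\alpha_k)$ is a nonnegative sequence with $\sum_j\alpha_{jp}=\infty$.

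**Proposition 1** *Conditions (A1) and (A2) imply (2).*

**Proof.** By convexity, the supremum in (2) is attained at one of the finitely many point masses. So we may fix $m$ and $\mu$, and study $\mu_k:=\mu P^{(m,k)}$. Throughout, $k>m$ is large enough for (A1) and (A2) to hold from time $k$ on.

Let $t_k:=\min_x\mu_k(x)/w_k(x)$. Then

$$\mu_k=t_kw_k+r_k,$$

where $r_k$ is a nonnegative measure of total mass $s_k:=1-t_kZ_k$. In particular $0\le t_k\le 1$, since $Z_k\ge1$.

By (A1), $w_kP_{k+1}\ge w_{k+1}P_{k+1}=w_{k+1}$. Iterating gives $w_kP^{(k,l)}\ge w_l$ for $l>k$, and so

$$\mu_l\ \ge\ t_kw_l+r_kP^{(k,l)}.\tag{3}$$

Dropping the last term shows that $(t_k)$ is nondecreasing. As $(Z_k)$ is nonincreasing, $s_k$ has a limit.

Now take $l=k+p$. By (A2), every entry of the last term in (3) is at least $\alpha_ks_k$. Since $w_{k+p}\le1$, we obtain

$$t_{k+p}\ \ge\ t_k+\alpha_ks_k .\tag{4}$$

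The sequence $(t_k)$ is bounded, so summing (4) over the large multiples of $p$ gives $\sum_j\alpha_{jp}s_{jp}<\infty$. But $\sum_j\alpha_{jp}=\infty$, so the limit of $s_k$ is $0$. Therefore

$$\|\mu_k-\pi_k\|=\|r_k-s_k\pi_k\|\le 2s_k\longrightarrow0,$$

and (2) follows from $\pi_k\to\pi_\infty$. ■

## 3 Condition (A1) on the invariant measures $(w_k)$

**Lemma 1** *Condition (A1) holds for both problems.*

**Proof.** The functions $H+\lambda_kJ$ are nondecreasing in $k$. They are nonnegative for large $k$, because $H\ge0$ on $E_c$ and $J>0$ elsewhere. From then on, $H_k$ is also nonnegative and nondecreasing in $k$, that is, $w_{k+1}\le w_k\le1$. Finally, $w_k=1$ on $E_0$, so $Z_k\ge1$. ■

## 4 Condition (A2) on the transition probabilities

Define

$$\delta_H:=\max_{q(x,y)>0}[H(y)-H(x)]^+,\qquad \delta_J:=\max_{q(x,y)>0}[J(y)-J(x)]^+,\qquad \varepsilon_k:=e^{-\beta_k(\delta_H+\lambda_k\delta_J)} .$$

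The sequence $(\varepsilon_k)$ is nonincreasing and at most $1$. Yao's theorems are stated in terms of the least integer $p\ge1$ such that

$$\text{all entries of }P^{(k,k+p)}\text{ are positive for all large }k.\tag{5}$$

Such an integer exists whenever $E_c\ne E$, as is assumed in (Yao, 2000). Indeed, irreducibility gives $a\in E_c$ and $b\notin E_c$ with $q(a,b)>0$. For large $k$ we have $H_k(b)>H_k(a)$, so this move may be rejected and $P_k(a,a)>0$. The chain can then go from any $x$ to any $y$ in exactly $2|E|$ steps: it walks to $a$, waits there, and walks to $y$.

From now on, $p$ is any positive integer satisfying (5).

**Lemma 2** *There is a constant $c>0$ such that, for all large $k$, every entry of $P^{(k,k+p)}$ is at least $c\,\varepsilon_{k+p}^{\,p}$.*

**Proof.** For each pair $x,y$, the quantity

$$[H_k(y)-H_k(x)]^+=\beta_k\big[H(y)-H(x)+\lambda_k(J(y)-J(x))\big]^+$$

is nondecreasing in $k$ if $J(y)\ge J(x)$, and is zero for large $k$ otherwise. So from some time $n$ on, the off-diagonal entries of $P_k$ are nonincreasing in $k$, and the diagonal entries are consequently nondecreasing. This yields

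$$P_k\ \ge\ \varepsilon_kP_j\qquad(n\le j\le k).\tag{6}$$

Indeed, on the diagonal $P_k(x,x)\ge P_j(x,x)$, while off the diagonal $P_k(x,y)\ge\varepsilon_kq(x,y)\ge\varepsilon_kP_j(x,y)$ by (1).

Increase $n$ if necessary so that, by (5), the smallest entry $c$ of $P^{(n,n+p)}$ is positive. For $k\ge n$, multiplying the inequalities $P_{k+i}\ge\varepsilon_{k+i}P_{n+i}$ for $i=1,\dots,p$ gives

$$P^{(k,k+p)}\ \ge\ \varepsilon_{k+p}^{\,p}\,P^{(n,n+p)},$$

which proves the lemma. ■

## 5 Main results

We can now state the two theorems of (Yao, 2000), in the setting of Section 1. In both, $p$ is any positive integer satisfying (5), for instance the least one.

**Theorem 1** *Let $\beta_k\equiv1$ and $\lambda_k\uparrow\infty$. If*

$$\sum_{k\ge1}e^{-p\lambda_{kp}\delta_J}=\infty,\tag{7}$$

*then the chain with kernels (1) is strongly ergodic with limit $\pi_c$.*

**Theorem 2** *Let $\beta_k\uparrow\infty$ and $\lambda_k\uparrow\infty$. If*

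$$\sum_{k\ge1}e^{-p\beta_{(k+1)p}\,[\delta_H+\lambda_{(k+1)p}\delta_J]}=\infty,\tag{8}$$

*then the chain with kernels (1) is strongly ergodic with limit $\pi_0$.*

**Proof of Theorems 1 and 2.** Condition (8) reads $\sum_k\varepsilon_{(k+1)p}^{\,p}=\infty$. When $\beta_k\equiv1$, this series is the one in (7), up to the factor $e^{-p\delta_H}$ and a shift of index. In both cases, then, Lemma 2 gives (A2) with $\alpha_k=c\,\varepsilon_{k+p}^{\,p}$. Lemma 1 gives (A1), and Proposition 1 applies. ■

As Yao observed, these conditions allow logarithmic schedules. Suppose that $\beta_k\lambda_k=C\log(k+D)$ with $C,D>0$. For **[S]**, condition (7) holds if $Cp\delta_J\le1$. For **[M]**, we have $\beta_k=o(\log k)$, so (8) holds if $Cp\delta_J<1$.
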